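# A Square-Root Law for Constrained Stochastic Control over Stationary Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the erasure channels over which bounded inputs can keep a noisy linear plant mean-square bounded. The plant is stabilizable, has spectral radius one, and its largest Jordan block on the unit circle has size $n$. The noise is i.i.d., centred and nondegenerate, with $4n$ moments. The state is measured, and the dropouts are acknowledged and form an arbitrary stationary process independent of the noise. Let $S_k$ be the number of packets received in $k$ slots. If packets carry a fixed finite number of inputs, at least a reachability index of the plant, then for every positive input bound mean-square boundedness is achievable if and only if
$$\sum_{k\ge1}k^{2n-2}\,\mathsf P\big(S_k\le\sqrt k\big)<\infty .$$
A series of the same form gives the optimal mean-square bound, up to constants independent of the channel, the input bound and the packet length. Without an actuator buffer the criterion remains exact in two cases. The first is Lyapunov stable plants, for each fixed channel and almost every sampling period. The second is all of the above plants, under an aperiodicity condition on the channel. Counterexamples show that neither restriction in the first case can be removed.

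## 1 Introduction

Remotely controlled plants often combine an actuator of limited authority with a link that loses packets. On wireless links the losses are correlated: there are outages, and there are long fades in which only a trickle of packets gets through. An unconstrained actuator can repair the damage of a fade with a few large inputs. A bounded actuator cannot, so the number of packets received matters as well as the length of the outages.

Without noise, bounded feedback stabilizes every stabilizable plant of spectral radius at most one [2]. With unbounded noise, mean-square boundedness was proved for Lyapunov stable plants in [3,4], and extended to i.i.d. dropouts under sufficient control authority in [5]. Mishra, Chatterjee and Quevedo [1,6,7] obtained it by predictive control for every positive input bound. The article [1], which is our starting point, feeds past dropouts back into the policy, promotes sparsity, and compares protocols with and without a buffer. It tests a correlated channel by simulation and names the i.i.d. assumption as a limitation. The recent work [8] retains that assumption.

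Other results on lossy links include critical loss probabilities for unconstrained inputs [9] and sufficient conditions for packetized control under Markovian losses [10]. Resonance between the loss pattern and the eigenvalues is studied in [11,12]. We know of no published necessary and sufficient condition on a general stationary channel when the input is bounded and the noise is not.

The condition found here has a simple source. In $k$ slots the noise moves a marginal mode by about $\sqrt k$, while each packet supplies a bounded correction. A window with fewer than about $\sqrt k$ packets is therefore as harmful as a complete outage. The contributions are as follows.

- For packets of at least a given length, we determine the optimal mean-square bound over every stationary channel up to constant factors. The policy does not use the law of the channel.
- For Lyapunov stable plants and each fixed channel, we show that at almost every sampling period a finite buffer has no effect on stabilizability.
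- We reach the same conclusion for all Jordan structures under an aperiodicity condition on the channel. For aperiodic renewal channels the exact requirement is a finite moment of order $2n$ of the gap between receptions.
- We construct channels that satisfy the criterion and still require a buffer.

The feedback of dropouts comes from [1] and the buffering from packetized control [10]. The state-dependent time scale of our policy is related to zooming quantizers [13,14] and to scheduled low gain [15]. Generalized Vandermonde matrices enter the study of erasures in [11].

The model is given in §2, the protocols in §3 and the policy in §4. The results are stated in §5 and applied to specific channels in §6. We conclude in §7. The main proofs are collected in Appendix A.

We write $|\cdot|$ for Euclidean and induced norms, and $\mathbb D=\{1,2,4,\dots\}$. A *window* is a set of consecutive time slots. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

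## 2 Plant and Channel Model

Consider
$$x_{t+1}=Ax_t+Bu^a_t+w_t,\qquad x_0=\bar x\in\mathbb R^d, \tag{1}$$
under the following standing assumptions.

- **(1-a)** $(A,B)$ is stabilizable and $A$ has spectral radius one. Its largest Jordan block on the unit circle has size $n$. Thus $n=1$ means that $A$ is Lyapunov stable.
- **(1-b)** The applied input lies in $\mathbb U=\{v\in\mathbb R^m:\|v\|_\infty\le U\}$, where $U>0$.
- **(1-c)** The $w_t$ are i.i.d. with zero mean, positive definite covariance and $\mathsf E|w_0|^{4n}<\infty$.
- **(1-d)** The reception indicators $\nu_t\in\{0,1\}$ form a strictly stationary process independent of $(w_t)$.
- **(1-e)** At time $t$ the controller knows $x_0,\dots,x_t$ and $\nu_0,\dots,\nu_{t-1}$. It may use independent randomization.

We call the loop *stabilizable* if for every $\bar x$ some policy gives $\sup_t\mathsf E|x_t|^2<\infty$.

**Remark 1.** For spectral radius below one the zero input suffices. For spectral radius above one and Gaussian noise, no bounded input suffices [4].

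Each real Jordan block on the unit circle is similar to the Kronecker product of $\pm1$ or a planar rotation with the exponential of a nilpotent shift. We may therefore choose coordinates $x=(x^o,x^s)$ in which $A=\operatorname{blkdiag}(A_o,A_s)$, the matrix $A_s$ is Schur stable, and
$$A_o=\Omega e^{H},\qquad \mathbb R^{d_o}=V_0\oplus\dots\oplus V_{n-1},\qquad \Omega V_j=V_j,\quad HV_j=V_{j+1}.$$
Here the sum is orthogonal, $V_n=\{0\}$, and $\Omega$ is orthogonal and commutes with $H$. Let $B_o$ be the corresponding block of $B$, let $B_0$ be its projection onto $V_0$, and put $\Omega_0=\Omega|_{V_0}$.

The pair $(\Omega_0,B_0)$ is a quotient of the reachable pair $(A_o,B_o)$, so it is reachable. We denote its reachability index by $\kappa$. For $n=1$ this is the index used in [1]. If $1$ is the only eigenvalue on the unit circle, then $\kappa=1$.

## 3 Transmission Protocols

Fix a packet length $N\in\{1,2,\dots,\infty\}$.

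- **(TP$_N$)** The packet sent at time $t$ contains inputs in $\mathbb U$ for the slots $t,\dots,t+N-1$. If $\nu_t=1$, it overwrites the actuator's buffer, which is initially empty. The actuator applies the value stored for the current slot, or zero if there is none.

The case $N=1$ is the bufferless protocol of [1].

Let $S_k=\nu_0+\dots+\nu_{k-1}$. Call a slot of a window *live* if it is covered by a packet received in that window. Let $L_k$ be the number of live slots of $[0,k)$, so that $S_k\le L_k\le NS_k$ for finite $N$. Define
$$\Psi=1+\sum_{k\ge1}k^{2n-2}\,\mathsf P\big(UL_k\le\sqrt k\big). \tag{2}$$
The *square-root condition* is
$$\sum_{k\ge1}k^{2n-2}\,\mathsf P\big(S_k\le\sqrt k\big)<\infty . \tag{3}$$

## 4 Control Policy

The policy has three layers. Its parameters $M\in\mathbb D$, with $M\ge2^n$, and $\Lambda,\Gamma\ge1$ are fixed in Lemma A.2. Let $D_k$ act on $V_j$ as multiplication by $k^j$, and put $\|x\|_k=k^{-1/2}|D_k^{-1}x|$. Then
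$$D_k^{-1}A_o^sD_k=\Omega^se^{sH/k},\qquad |x|^2\le k^{2n-1}\|x\|_k^2 . \tag{4}$$

### 4.1 Epochs

The first epoch starts at time $0$. The *scale* of an epoch starting at time $\sigma$ is the least $k\in\mathbb D$ with $k\ge M$ and $\|x^o_\sigma\|_k\le\Lambda$. Let $\tau$ be the first multiple of $k$ with $\tau\ge\sigma$.

The input is zero on $[\sigma,\tau)$. On the *active interval* $[\tau,\tau+k)$ the controller steers the predicted state $x=A_o^{\tau-\sigma}x^o_\sigma$. The next epoch starts at $\tau+k$.

### 4.2 Steering

Number the slots of the active interval from $0$, and put $\ell=k/M$ and $t_i=i2^{-n}$. Using a fixed linear right inverse, choose $g_0,\dots,g_{n-1}\in V_0$ with
$$\sum_{i=0}^{n-1}e^{-t_iH}g_i=-D_k^{-1}x. \tag{5}$$
This is possible because the $V_j$-component of the left side is $H^j\sum_i(-t_i)^jg_i/j!$, the $t_i$ are distinct, and $H^jV_0=V_j$.

In the window of $\ell$ slots starting at $t_ik$, the controller *delivers* the vector $\Omega^{t_ik}g_i$. Outside these $n$ windows the input is zero.

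### 4.3 Delivery

Number the slots of a delivery window from $0$, and put
$$b_s=\Omega_0^{-s-1}B_0,\qquad \Delta_s=\sum_{r<s}b_ru^a_r .$$
Delivering $g\in V_0$, where $|g|\le\Gamma\sqrt\ell$, means trying to make $\Delta_\ell$ close to $g$. We use one of two rules.

**Bursts, for $N\ge\kappa$.** The matrix $[b_s\ \cdots\ b_{s+\kappa-1}]$ has full row rank, with singular values independent of $s$. Hence there is $\beta>0$ such that any $\kappa$ consecutive slots can add any $v\in V_0$ to $\Delta$, using inputs of norm at most $|v|/\beta$. We call such a block of inputs a burst.

Split $g$ into $\lceil|g|/(\beta U)\rceil$ equal pieces, one per burst. Each packet repeats what remains of the bursts already in the buffer. It then appends, without gaps, as many new whole bursts as fit into both the packet and the window, until the pieces run out. Its other entries are zero. A burst that reaches the buffer is thus always completed.

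**Batches, for any $N$.** Only the first entry of a packet is nonzero. A batch of size $\rho$ starts with the current residual $e=g-\Delta_s$. Keeping $e$ fixed, it sends
$$u_s=\frac{b_s^\top e}{\rho\,|B_0|^2}$$
until $\rho$ packets have been acknowledged.

Fix integers $R\ge1$ and $\rho_*\ge\Gamma/(U|B_0|)$, and put $\rho_0=\lceil\rho_*\sqrt\ell\rceil$. Stage $j=0,1,2,\dots$ consists of $R$ *long* batches of size $2^j\rho_0$, followed by $2^j$ *short* batches of size $\rho_0$. The stages run until the window ends.

## 5 Stability and Performance

**Theorem 1.** *There are $c,C>0$, depending only on $A$, $B$ and the law of $w_0$, such that the following hold for every $U$, every $N$ and every stationary channel.*

*(i) Every policy, even one that knows all dropouts in advance, satisfies $\liminf_{t}\mathsf E|x_t|^2\ge c\Psi$.*

*(ii) If $N\ge\kappa$, the policy of §4 with bursts satisfies $\sup_t\mathsf E|x_t|^2\le C(\Psi+|\bar x|^{4n-2})$.*

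In particular, for $N\ge\kappa$ and $\bar x=0$ the optimal mean-square bound is of order $\Psi$.

**Corollary 2.** *Let $U>0$. If $\kappa\le N<\infty$, the loop is stabilizable if and only if (3) holds. If $N=\infty$, it is stabilizable if and only if $\sum_kk^{2n-2}\mathsf P(S_k=0)<\infty$.*

Without a buffer, the received inputs may all push in nearly the same direction. The next two theorems give conditions under which this does not change the criterion.

**Theorem 3.** *Fix a stationary channel and distinct real numbers $\omega_1,\dots,\omega_q$. There is a Lebesgue null set $\mathcal N\subset(0,\infty)$ with the following property. Let $h\notin\mathcal N$, and let $A$ be Lyapunov stable with its unit-circle eigenvalues among the $e^{\mathrm i\omega_jh}$. Then, for every $U>0$ and every finite $N\ge1$, the loop is stabilizable if and only if $\sum_k\mathsf P(S_k\le\sqrt k)<\infty$.*

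This covers a stabilizable, Lyapunov stable continuous-time plant sampled with period $h$, with the law of $(\nu_t)$ held fixed. Such sampling preserves stabilizability of the pair outside a countable set of periods [16].

**Theorem 4.** *Suppose there are $\gamma>0$ and a finite set $\mathcal G$ of positive integers with greatest common divisor one such that, for all $t$ and all $j\in\mathcal G$,*
$$\mathsf P(\text{the first reception after }t\text{ is at }t+j\mid\nu_0,\dots,\nu_t)\ge\gamma\quad\text{on }\{\nu_t=1\}. \tag{6}$$
*Then, for every plant satisfying (1-a), every $U>0$ and every finite $N\ge1$, the loop is stabilizable if and only if (3) holds.*

Neither "almost every" nor Lyapunov stability can be dropped from Theorem 3. Let $\Theta$ be the planar rotation by $h\in(0,\pi)$, and let $B$ be the first coordinate vector. Both plants below have $\kappa=2$.

**Proposition 5.** *(i) Let $A=\Theta$. For every $h$ there is a stationary channel satisfying (3) over which the loop with $N=1$ is not stabilizable for any $U$.*

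*(ii) Let $A=\begin{bmatrix}\Theta&0\\ \Theta&\Theta\end{bmatrix}$. There is one stationary channel satisfying (3) over which, for almost every $h$, the loop with $N=1$ is not stabilizable for any $U$.*

By Corollary 2, packets of length two restore stabilizability in both cases.

**Remark 2.** The proof of Theorem 1(i) uses only that a nonzero input comes from a packet received in the last $N$ slots, selected according to the dropouts. It therefore applies to the repetitive protocol of [1], with $N$ the recalculation interval. That protocol reduces to the bufferless one when the stored offsets are zero. Hence Theorems 3 and 4 hold for both protocols of [1].

**Remark 3.** For finite $N$, sparsity does not affect these criteria. Allow transmission only in slots selected by independent coins of rational bias $\delta>0$. The thinned channel is stationary, and a Chernoff bound gives
$$\mathsf P(S'_k\le\sqrt k)\le\mathsf P(S_k\le2\sqrt k/\delta)+e^{-\sqrt k/4}$$
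for its count $S'_k$. By Lemma A.1 it inherits (3). It also inherits (6), with $\gamma\delta$ in place of $\gamma$. In Theorem 3, take the union of the null sets over $\delta$.

## 6 Examples

**Bernoulli dropouts.** Let the reception probability be $p>0$, and put $\bar p=\min(1,Np)$. Then
$$\Psi\asymp k_*^{\,2n-1},\qquad k_*=\frac1p+\frac1{(U\bar p)^2}, \tag{7}$$
with constants depending only on $n$.

For the lower bound, $\mathsf P(S_k>0)\le kp$ and $\mathsf EL_k\le k\bar p$ give $\mathsf P(UL_k\le\sqrt k)\ge\frac12$ for $k\le k_*/8$. For the upper bound, cut time into blocks of $2\lceil1/p\rceil$ slots. Independently, with probability at least $1-1/e$, a block has a reception in its first half and hence at least $\bar p/p$ live slots. Hoeffding's inequality gives $\mathsf P(UL_k\le\sqrt k)\le e^{-cpk}$ for $k\ge Ck_*$, and (7) follows.

Consequently, packets of length $\max\{\kappa,\lceil\min(1/p,\,1/(U\sqrt p))\rceil\}$ are within a constant factor of unlimited ones.

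**Slow fading.** Let $p>0$ be random and the dropouts i.i.d. given $p$. Averaging (7) shows that for $\kappa\le N<\infty$ the criterion is $\mathsf E\,p^{-(4n-2)}<\infty$. For $N=\infty$ it is $\mathsf E\,p^{-(2n-1)}<\infty$. An unlimited buffer can thus succeed where every finite one fails.

**Heavy-tailed outages.** Let the receptions form a stationary renewal process with an aperiodic gap law $G$ of finite mean. Then (6) holds. We claim that the loop is stabilizable, with or without a buffer, exactly when $\mathsf EG^{2n}<\infty$.

The first reception time $T_0$ satisfies $\mathsf P(T_0=j)=\mathsf P(G>j)/\mathsf EG$. So $\sum_kk^{2n-2}\mathsf P(T_0\ge k)$ is finite exactly when $\mathsf EG^{2n}$ is, which gives necessity.

For sufficiency, suppose $S_k\le\sqrt k$ and $T_0<k/2$. Then the first $\lfloor\sqrt k\rfloor$ gaps sum to more than $k/2$. Either one of them exceeds $k/(16n)$, or at least $4n$ of them exceed $\sqrt k/4$. By Markov's inequality these events have probabilities at most $Ck^{1/2-2n}$ and $Ck^{-2n}$. Hence (3) holds.

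**The Gilbert–Elliott channel.** For the channel simulated in [1], the conditional probability of a reception given the past is bounded away from zero. Both (3) and (6) hold, the latter with $\mathcal G=\{1\}$. Every plant satisfying (1-a) is therefore stabilizable over it, for every $U>0$ and without a buffer.

## 7 Epilogue

With finite packets of length at least $\kappa$, stabilizability over a stationary erasure channel is decided by how often $k$ slots carry at most $\sqrt k$ packets. The input bound, the packet length and the sparsity level affect only the size of the mean-square bound. Theorems 3 and 4 extend this to the bufferless protocol.

We have not found an exact bufferless criterion outside those two theorems, and Proposition 5 shows that it cannot be (3). The moment order $4n$ is not claimed to be minimal. Output feedback and missing acknowledgements are left open.

## Appendix A: Proofs

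The first lemma shows that the constant in front of $\sqrt k$ is immaterial.

**Lemma A.1.** *For $a>0$ let $\Psi_a=1+\sum_{k\in\mathbb D}k^{2n-1}\mathsf P(UL_k\le a\sqrt k)$. Then $\Psi_a\asymp\Psi$, with constants depending only on $a$ and $n$. Consequently, for each $a>0$, condition (3) is equivalent to*
$$\sum_{k\in\mathbb D}k^{2n-1}\mathsf P(S_k\le a\sqrt k)<\infty .$$
*For finite $N$ it is also equivalent to $\Psi<\infty$.*

*Proof.* Let $a'<a$, and take $r\in\mathbb D$ with $r\ge(a/a')^2$. The number of live slots is superadditive over adjacent windows. So if $UL_{rk}\le a\sqrt{rk}$, one of the $r$ subwindows of length $k$ has at most $a'\sqrt k/U$ live slots. By stationarity,
$$\mathsf P(UL_{rk}\le a\sqrt{rk})\le r\,\mathsf P(UL_k\le a'\sqrt k).$$
Hence $\Psi_{a'}\le\Psi_a\le C\Psi_{a'}$. For $k\le j<2k$ we have
$$\mathsf P(UL_{2k}\le\sqrt k)\le\mathsf P(UL_j\le\sqrt j)\le\mathsf P(UL_k\le\sqrt{2k}),$$
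so $c\Psi_{1/\sqrt2}\le\Psi\le C\Psi_{\sqrt2}$. The remaining claims follow from the case $N=U=1$ and from $S_k\le L_k\le NS_k$. ∎

The next lemma reduces stabilization of the noisy plant to a noise-free delivery problem for $(\Omega_0,B_0)$.

**Lemma A.2.** *Given $C_1$, there are $M,\Lambda,\Gamma,C$ and $\varepsilon\in(0,1)$, depending only on $C_1$, $A$, $B$ and the law of $w_0$, with the following property. Suppose that for each $\ell\in\mathbb D$ there is a set $F_\ell\subset\{0,1\}^\ell$ such that, whenever $|g|\le\Gamma\sqrt\ell$, the delivery rule uses inputs in $\mathbb U$ and satisfies*

- *(D1) $|u^a_s|\le C_1|g|$ and $|\Delta_s|\le C_1|g|$, for all $s$ and all dropout patterns;*
- *(D2) $|\Delta_\ell-g|\le\varepsilon|g|$, for all patterns outside $F_\ell$.*

*Then the policy of §4 satisfies*
$$\sup_t\mathsf E|x_t|^2\le C\Big(1+|\bar x|^{4n-2}+\sum_{\ell\in\mathbb D}\ell^{2n-1}\mathsf P(F_\ell)\Big).$$

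*Proof. Step 1: steering without noise.* Let $\hat x_s$ be the noise-free trajectory from $x$ over an active interval, and put $y_s=D_k^{-1}A_o^{-s}\hat x_s$. By (4),
$$y_{s+1}-y_s=e^{-(s+1)H/k}\,\Omega^{-s-1}D_k^{-1}B_ou^a_s .$$
We have $|D_k^{-1}B_o-B_0|\le C/k$, and the exponential factor changes by at most $C/k$ per slot. By (D1) and summation by parts, the first $r\le\ell$ slots of the $i$th delivery window change $y$ by
$$e^{-t_iH}\Omega^{-t_ik}\Delta_r+O(|g_i|\,\ell/k).$$

Say that the interval *fails* if the pattern in one of its $n$ delivery windows lies in $F_\ell$. For a fixed interval this has probability at most $\pi_k:=n\mathsf P(F_{k/M})$.

By (4), (5) and (D1), there is $C_2$, independent of $M$ and $\varepsilon$, such that for every pattern
$$|g_i|,\ |u^a_s|\le C_2\sqrt k\,\|x\|_k,\qquad \|\hat x_s\|_k\le C_2\|x\|_k .$$
By (D2), and after enlarging $C_2$, we also have $\|\hat x_k\|_k\le C_2(\varepsilon+1/M)\|x\|_k$ unless the interval fails.

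Put $C_0=e^{2|H|}$. Then $\|A_o^sx\|_k\le C_0\|x\|_k$ for $0\le s\le2k$, so the predicted state has $\|x\|_k\le C_0\Lambda$. The choice $\Gamma=C_0C_2\Lambda\sqrt M$ therefore ensures $|g_i|\le\Gamma\sqrt\ell$.

*Step 2: the next scale.* Condition on the whole channel and on the noise before the start of an epoch of scale $k$. The epoch lasts at most $2k$ slots. The $\|\cdot\|_k$-norm of the noise accumulated up to any given time in it is stochastically dominated by
$$\zeta_k=\max_{r\le2k}\Big\|\sum_{s<r}A_o^sw^o_s\Big\|_k .$$
Each summand has norm at most $C_0|w^o_s|/\sqrt k$. The Doob and Marcinkiewicz–Zygmund inequalities give $\sup_k\mathsf E\zeta_k^{4n}<\infty$.

At the end of the epoch, $\|x^o\|_k/\Lambda$ is thus dominated by
$$Y_k=C_0C_2(\varepsilon+1/M)+\zeta_k/\Lambda$$
if the interval does not fail, and by $Y'_k=C_0C_2+\zeta_k/\Lambda$ in any case.

Put $\phi(\lambda)=\min(\lambda^{1/2},\lambda^{n-1/2})$, so that $\|x\|_{\lambda k}\le\|x\|_k/\phi(\lambda)$. If the next scale is $k'>M$, its minimality gives $\phi(k'/(2k))<\|x^o\|_k/\Lambda$. The conditional probability of that scale is therefore at most
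$$P_{k,k'}=\mathsf P\big(\phi(k'/(2k))<Y_k\big)$$
without failure. In any case it is at most $P'_{k,k'}$, defined in the same way with $Y'_k$.

Let $W(\lambda)=\lambda^{2n-1}\max(1,\lambda)$. Then $W\le\phi^2+\phi^{4n}$ and $2W(\lambda)\le W(2\lambda)\le4^nW(\lambda)$. Summing a geometric series gives
$$\sum_{k'}W(k'/k)P_{k,k'}\le2\cdot4^n\,\mathsf E\big[Y_k^2+Y_k^{4n}\big].$$
Choose $\varepsilon$ small and $M,\Lambda$ large, so that the right side is at most $\frac12$ for all $k$. The same sum with $P'_{k,k'}$ is at most a constant.

*Step 3: counting active intervals.* Fix $T$. Let $q_k$ be the largest probability of being active among the intervals $[\tau,\tau+k)$ with $\tau\le T$ a multiple of $k$. Only finitely many $q_k$ are nonzero, since for $k>T$ only the first epoch can contribute.

Consider an active interval $[\tau',\tau'+k')$ other than the first. The preceding one ends in $(\tau'-k',\tau']$. For each scale $k$ this leaves at most $\max(1,k'/k)$ candidates. Hence, for $k'$ different from $M$ and from the initial scale $\bar k$,
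$$q_{k'}\le\sum_k\max(1,k'/k)\big(q_kP_{k,k'}+\pi_kP'_{k,k'}\big).$$
Multiply by $(k')^{2n-1}$ and sum. With $Z=\sum_kk^{2n-1}q_k<\infty$, we get
$$Z\le M^{2n-1}+\bar k^{2n-1}+\tfrac12Z+C\sum_kk^{2n-1}\pi_k .$$
Since $\bar k\le C(1+|\bar x|^2)$, the quantity $Z$ obeys the bound claimed in the lemma. By monotone convergence we may let $T\to\infty$.

*Step 4: the state at a fixed time.* If $t$ lies in an epoch of scale $k$, then $|\tau-t|<k$, which leaves at most two possible active intervals. By Steps 1 and 2 and (4), given the start of that epoch, the conditional second moments of $x^o_t$ and $u^a_t$ are at most $Ck^{2n-1}$. Therefore
$$\mathsf E|x^o_t|^2+\mathsf E|u^a_t|^2\le CZ .$$
As $A_s$ is Schur stable, Minkowski's inequality gives $\mathsf E|x^s_t|^2\le C(1+|\bar x|^2+Z)$. ∎

For a finite nonempty set $\mathcal T$ of slots, write $\mathcal W_{\mathcal T}=|\mathcal T|^{-1}\sum_{s\in\mathcal T}b_sb_s^\top$.

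**Lemma A.3.** *The batch rule uses inputs in $\mathbb U$ and satisfies (D1) with $C_1=\max(2,1/|B_0|)$. No batch, complete or not, increases the norm of the residual. A complete batch with reception times $\mathcal T$ multiplies that norm by at most $1-\lambda_{\min}(\mathcal W_{\mathcal T})/|B_0|^2$.*

*Proof.* During a batch the residual is
$$\Big(I-\frac1{\rho|B_0|^2}\sum b_sb_s^\top\Big)e,$$
where the sum runs over the at most $\rho$ receptions so far. This matrix is symmetric and lies between $0$ and $I$. Also $|u_s|\le|g|/(\rho_0|B_0|)\le U$. ∎

The last lemma controls resonance as the sampling period varies. For $q\ge2$ distinct frequencies, define
$$\mu_{\mathcal T}(h)=\min_{z\in\mathbb C^q,\ |z|=1}\ \frac1{|\mathcal T|}\sum_{s\in\mathcal T}\Big|\sum_{j=1}^qz_je^{\mathrm i\omega_jhs}\Big|^2 .$$
This quantity is invariant under translation of $\mathcal T$.

**Lemma A.4.** *(i) For each $\bar h\ge1$, the set $\{h\in[0,\bar h]:\mu_{\mathcal T}(h)<\frac12\}$ has measure at most $C/|\mathcal T|$, with $C$ independent of $\mathcal T$.*

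*(ii) There is $K=K(q)$ such that, for almost every $h$, some $c(h)>0$ satisfies*
$$\mu_{\mathcal T}(h)\ge c(h)\big(|\mathcal T|/\operatorname{diam}\mathcal T\big)^{K}\quad\text{whenever }|\mathcal T|\ge2q .$$

*Proof.* (i) The number $\mu_{\mathcal T}$ is the least eigenvalue of a Hermitian matrix with unit diagonal and off-diagonal entries $|\mathcal T|^{-1}\sum_se^{\mathrm i(\omega_j-\omega_l)hs}$. By Parseval's identity, each such entry has mean square $1/|\mathcal T|$ over its period in $h$. By Chebyshev's inequality, all of them have modulus at most $1/(2q)$ outside a set of measure $C/|\mathcal T|$. Gershgorin's theorem gives the claim.

(ii) We use the Turán–Nazarov inequality [17]. If $f$ is a linear combination of at most $r$ exponentials with purely imaginary exponents, $J$ is an interval, and $E\subset J$ has positive measure, then
$$\sup_J|f|\le(C|J|/|E|)^{r-1}\sup_E|f|$$
with an absolute constant $C$.

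First let $\mathcal T=\{0=s_1<\dots<s_q=\Delta\}$ and $f(h)=\det(e^{\mathrm i\omega_jhs_l})$, which has at most $q!$ terms. Put $D=q(q-1)/2$. By the Cauchy–Binet formula, the first nonzero Taylor term of $f$ at $0$ is
$$(\mathrm ih)^D\,\frac{\prod_{j<l}(\omega_l-\omega_j)(s_l-s_j)}{\prod_{r<q}r!}.$$
Its coefficient is bounded away from zero because the $s_l$ are distinct integers. Also $|f^{(D+1)}|\le C\Delta^{D+1}$ on the real line. Evaluating at $h=c\Delta^{-D-1}$ gives $\sup_{[0,1]}|f|\ge c\Delta^{-D(D+1)}$.

Put $K'=D(D+1)+q\cdot q!$. By the Turán–Nazarov inequality, the set $\{h\in[0,\bar h]:|f(h)|\le\Delta^{-K'}\}$ has measure at most $C\Delta^{-q}$. There are at most $\Delta^{q-2}$ such sets $\mathcal T$ of diameter $\Delta$, and each $f$ has only countably many zeros. By the Borel–Cantelli lemma, for almost every $h$ we have $|f(h)|\ge c(h)\Delta^{-K'}$ for all of them. The singular values of the matrix are at most $q$, so $\mu_{\mathcal T}(h)\ge c(h)\Delta^{-K}$ with $K=2K'$.

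Now cut a general $\mathcal T$ into $\lfloor|\mathcal T|/q\rfloor$ groups of $q$ consecutive elements, discarding the rest. At least half of the groups have diameter at most $4q\operatorname{diam}\mathcal T/|\mathcal T|$. Adding their contributions proves (ii). ∎

**Proof of Theorem 1.** (i) Condition on the channel. Suppose that the window $[t-k,t)$, with $k\le t$, has at most $a\sqrt k/U$ live slots. Write $x_t=X+\xi+\chi$, where $\xi=\sum_{s<k}A^sw_{t-1-s}$ and $\chi$ is the effect of the inputs in the live slots.

The other inputs of the window are zero or come from packets sent before it. Hence $X$ is independent of $\xi$. We have
$$\mathsf E|\xi|^2\ge c\sum_{s<k}|A^s|^2\ge ck^{2n-1},\qquad |\chi|\le Ca\,k^{n-1/2}.$$
For a small enough $a$, depending only on the plant and the noise, it follows that $\mathsf E[|x_t|^2\mid\nu]\ge ck^{2n-1}$.

Apply this with the largest such $k\in\mathbb D$. Its term $k^{2n-1}$ is at least half the sum of the terms over all such $k\in\mathbb D$. By stationarity,
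$$\mathsf E|x_t|^2\ge c\sum_{k\in\mathbb D,\,k\le t}k^{2n-1}\mathsf P(UL_k\le a\sqrt k).$$
Also $\mathsf E|x_t|^2\ge\mathsf E|w_0|^2$ for $t\ge1$. Lemma A.1 gives (i).

(ii) The burst rule uses inputs in $\mathbb U$ and satisfies (D1) with $C_1$ depending only on the plant. Let $\ell\ge2\kappa$, and suppose that some piece never reaches the buffer.

Take a live slot $s<\ell/2$, and let $r\le s$ be the latest reception. Since $r+\kappa\le\min(r+N,\ell)$, that packet contains a burst or the remainder of one. It leaves fewer than $\kappa$ unused slots before $\min(r+N,\ell)$. So $s$ lies in a burst or in the $\kappa-1$ slots after one.

At least $L_{\ell/2}/(2\kappa)$ bursts are therefore completed. Their number is less than $|g|/(\beta U)$, so
$$UL_{\ell/2}\le2\kappa\Gamma\sqrt\ell/\beta .$$
Let $F_\ell$ be this event, and let $F_\ell$ contain all patterns when $\ell<2\kappa$. Outside $F_\ell$ we have $\Delta_\ell=g$. Lemmas A.2 and A.1 give (ii). ∎

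**Proof of Corollary 2.** For finite $N$, combine Theorem 1 with Lemma A.1. For $N=\infty$ and $k\ge4/U^2$,
$$\{S_k=0\}\subset\{UL_k\le\sqrt k\}\subset\{S_{\lfloor k/2\rfloor}=0\},$$
so $\Psi$ is finite exactly when the stated series is. ∎

**Proof of Theorem 3.** Necessity follows from Theorem 1(i) and Lemma A.1. For sufficiency, assume (3) with $n=1$ and use batches. We may assume that $q\ge2$, and we exclude the countably many $h$ for which two of the $e^{\mathrm i\omega_jh}$ coincide.

*Step 1: contraction.* Decompose $z\in V_0$ as $\sum_jz_j$ along the orthogonal complex eigenspaces of $\Omega_0$. Then
$$b_s^\top z=\sum_je^{\mathrm i\omega_jh(s+1)}B_0^\top z_j ,$$
and reachability gives $|B_0^\top z_j|\ge c|z_j|$. By Lemma A.3, a complete batch multiplies the norm of the residual by at most $1-c_0\mu_{\mathcal T}(h)$, where $c_0\in(0,1]$ depends on the plant. Choose $R$ with $(1-c_0/2)^R\le\varepsilon$.

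*Step 2: three kinds of pattern.* Put $\eta=1/(4K+4)$. If $S_\ell\ge(R+1)\rho_0$, let $j$ be the last completed stage. Then $2^j\rho_0\ge S_\ell/(4R+4)$.

(a) Suppose $S_\ell<(R+1)\rho_0$. We put these patterns in $F_\ell$. By Lemma A.1, their contribution to $\sum_{\ell\in\mathbb D}\ell\,\mathsf P(F_\ell)$ is finite.

(b) Suppose $S_\ell\ge(R+1)\rho_0$ and $S_\ell>\ell^{1-\eta}$. Stage $j$ has $2^j\ge c\ell^{1/2-\eta}$ short batches. At least half of them have diameter at most $2\ell/2^j\le C\ell^\eta\rho_0$. For $h$ as in Lemma A.4(ii) and large $\ell$, together they multiply the norm of the residual by at most
$$\exp(-c\,\ell^{1/2-\eta-\eta K})=\exp(-c\,\ell^{1/4})\le\varepsilon .$$
These patterns need to be put in $F_\ell$ for only finitely many $\ell$.

(c) Suppose $(R+1)\rho_0\le S_\ell\le\ell^{1-\eta}$. Then (D2) holds unless one of the $R$ long batches of stage $j$ has $\mu_{\mathcal T}(h)<\frac12$. Let $F'_\ell(h)$ be the set of patterns of this kind for which that happens. It remains to show that $\sum_\ell\ell\,\mathsf P(F'_\ell(h))<\infty$ for almost every $h$.

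*Step 3: averaging over the period.* For fixed integers $R$ and $\rho_*$, the reception times of the batches depend on the pattern but not on $h$. Put $X_\ell=\ell/S_\ell$ if $S_\ell\ge\sqrt\ell$, and $X_\ell=0$ otherwise. In case (c) we have $X_\ell\ge\ell^\eta$. Lemma A.4(i) gives
$$\int_0^{\bar h}\ell\,\mathsf P(F'_\ell(h))\,dh\le C\,\mathsf E[X_\ell;\,X_\ell\ge\ell^\eta]\le C\ell^{-\eta}\,\mathsf EX_\ell^2 . \tag{8}$$

We claim that $\mathsf EX_\ell^2$ is bounded. If $X_\ell\ge2$, choose $k\in\mathbb D$ with $X_\ell^2/8<k\le X_\ell^2/4$, so that $k\le\ell$. The $\ell/k$ subwindows of length $k$ contain on average $k/X_\ell\le\sqrt k/2$ receptions. Hence the fraction $f_k$ of them with at most $\sqrt k$ receptions is at least $\frac12$. In all cases, therefore,
$$X_\ell^2\le4+16\sum_{k\in\mathbb D,\,k\le\ell}kf_k .$$
By stationarity $\mathsf Ef_k=\mathsf P(S_k\le\sqrt k)$, and Lemma A.1 proves the claim.

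So (8) is summable over $\ell\in\mathbb D$, and the required series converges for almost every $h$. Take the union of the exceptional sets over the positive integers $R,\rho_*,\bar h$, together with those already excluded. The result is a null set depending only on the frequencies and the channel. Lemma A.2 completes the proof. ∎

**Proof of Theorem 4.** Necessity is as before. For sufficiency we use batches.

There are times $0=s_0<\dots<s_r$, with consecutive differences in $\mathcal G$, such that $\sum_ib_{s_i}b_{s_i}^\top$ is positive definite. Indeed, suppose that $z\ne0$ lies in the kernel of the sum constructed so far. Among any $\kappa$ consecutive slots there is one with $b_s^\top z\ne0$, and every large integer is a sum of elements of $\mathcal G$. So the sequence can be extended to increase the rank. Translating the sequence does not change the eigenvalues of the sum.

Cut each of the first $R$ batches into $\lfloor\rho_0/(r+1)\rfloor$ groups of $r+1$ consecutive receptions. By (6), given the channel up to its first reception, a group is a translate of this sequence with probability at least $\gamma^r$.

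Apply the Azuma–Hoeffding inequality. Outside an event of probability $Ce^{-c\rho_0}$, in each of these batches that is completed, a fraction at least $\gamma^r/2$ of the groups are translates. For $\rho_0>r$, such a batch has $\lambda_{\min}(\mathcal W_{\mathcal T})\ge\lambda_*$, where $\lambda_*>0$ does not depend on $R$ or $\ell$.

Choose $R$ with $(1-\lambda_*/|B_0|^2)^R\le\varepsilon$. By Lemma A.3, (D2) holds with
$$\mathsf P(F_\ell)\le\mathsf P(S_\ell<R\rho_0)+Ce^{-c\sqrt\ell}.$$
Lemmas A.1 and A.2 complete the proof. ∎

**Proof of Proposition 5.** Take a random positive integer $Q$, a frequency $\alpha$ independent of $Q$, and an independent phase $\varphi$ uniform on $[0,2\pi)$. Partition the integers into blocks of $Q$ slots, with a uniformly random offset. In each block, place a single reception at the first slot $s$ that minimizes $|\sin(\alpha s+\varphi)|$.

This channel is stationary, and $S_k\ge k/Q-2>\sqrt k$ for $k\ge9Q^2$. It therefore satisfies (3) whenever $\mathsf EQ^{4n-2}<\infty$.

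Put
$$\epsilon_Q=\sup_\psi\min_{0\le s<Q}|\sin(hs+\psi)|,$$
which is at least $1/Q$. Condition on the channel parameters, and suppose that $k\ge Q$ and $|\alpha-h|\le1/(Qk)$. Then every reception $s\in[0,k)$ satisfies
$$|\sin(hs+\varphi)|\le\epsilon_Q+4/Q\le5\epsilon_Q .$$

Let $z$ be a unit vector in the plane perpendicular to the direction with angle $h(k-1)+\varphi$. Consider the component along $z$ of the last two coordinates of $x_k$. There are at most $3k/Q$ receptions, so the inputs contribute at most $15U\epsilon_Qk^n/Q$ to it. The noise contributes a standard deviation of at least $ck^{n-1/2}$. Hence there is $c_U>0$ such that, for every policy,
$$\mathsf E\big[|x_k|^2\mid\text{channel parameters}\big]\ge ck^{2n-1}\quad\text{if also }k\le c_U(Q/\epsilon_Q)^2 . \tag{9}$$

(i) Suppose first that $h/\pi$ is irrational, so that $\epsilon_Q\to0$. Take $\alpha=h$, choose increasing $Q_j$ with $\epsilon_{Q_j}\le2^{-j}$, and let $\mathsf P(Q=Q_j)$ be proportional to $2^{-j}Q_j^{-2}$. Then $\mathsf EQ^2<\infty$. For large $j$, (9) with $k=\lfloor c_U(Q_j/\epsilon_{Q_j})^2\rfloor$ gives $\mathsf E|x_k|^2\ge c2^j$.

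If $h/\pi$ is rational with denominator $r$, use one reception every $r$ slots, with a uniform offset. The effects of all inputs on $x_k$ then lie on one line, and the second moment across that line grows linearly in $k$.

(ii) Let $\alpha$ be uniform on $(0,\pi)$, and let $\mathsf P(Q=2^j)$ be proportional to $2^{-25j/4}$. Then $\mathsf EQ^6<\infty$.

For almost every $h$, the first $Q$ multiples of $h/\pi$ modulo one have discrepancy $O(Q^{-1+\delta})$ for every $\delta>0$ [18, Ch. 2, §3]. Hence $\epsilon_Q\le Q^{-11/12}$ for large $Q$, and $k=\lfloor Q^{15/4}\rfloor$ is allowed in (9). The event $|\alpha-h|\le1/(Qk)$ has probability at least $c/(Qk)$. For $Q=2^j$ with $j$ large,
$$\mathsf E|x_k|^2\ge c\,Q^{-25/4}\cdot\frac{k^3}{Qk}\ge c\,Q^{1/4},$$
which is unbounded. ∎
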